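# A SHORT CONVERGENCE PROOF FOR THE GAUSS-NEWTON METHOD IN EXTENDED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bell and Schumitzky fit a mean and a variance model together by solving linear least-squares subproblems and backtracking along their solutions. Their main theorem says that every limit point of the iterates is stationary. We give a short, self-contained proof. As in their work, the constraint set is compact and convex, the iteration starts in that set, and the fitted variances are positive. The mean model, the variance model, and the minimizing variance parameter need only be continuously differentiable. The proof runs the line search once, at the limit point, and observes that the step found there also works at nearby iterates. It needs no uniform error bound, no mean value theorem, and no division into cases.

**Key words.** Extended least squares, Gauss-Newton method, Armijo line search, global convergence

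**AMS subject classifications.** 65K05, 90C30

## 1. Introduction

**1.1. Background.** When the variance of the data depends on unknown parameters, the Gaussian negative log-likelihood is not a sum of squares. Bell and Schumitzky [2] showed that a modified Gauss-Newton method still applies, and that all of its limit points satisfy the first-order condition for a minimum [2, Theorem 3.2]. This note proves that theorem in the following setting.

*Assumption 1.1.* The sets $X\subseteq\mathbf R^n$, $T\subseteq\mathbf R$, and $U\subseteq\mathbf R^m$ are open, and $C\subset X$ is nonempty, compact, and convex. For $j=1,\dots,N$, the value $y_j$ is real and the functions $S_j:X\to T$ and $V_j:T\times U\to\mathbf R$ are continuously differentiable. Wherever all the variances $V_j(S_j(x),u)$ are positive, let

$$
L_N(x,u)=\frac12\sum_{j=1}^N\left\{\log V_j(S_j(x),u)+\frac{(y_j-S_j(x))^2}{V_j(S_j(x),u)}\right\}.
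$$

There is a continuously differentiable $\widehat u_N:X\to U$ such that, for each $x\in X$, the variances at $u=\widehat u_N(x)$ are positive and this value of $u$ minimizes $L_N(x,\cdot)$.

*Remark 1.1.* This follows from [2, Assumption 1.1], which also asks for second derivatives and a sampling model for the $y_j$. The asymptotic statistics in [2, §4] are a separate result and are not treated here.

The proof in [2] checks a gradient identity and then cites a theorem of Bell, Burke, and Schumitzky [1] for the convergence itself. Other analyses of such line searches compare the objective with an approximation at the iterates.

- Malitsky and Ochs [9, Theorem 6] treat convex approximations on a compact convex set. They use an error bound that is uniform over the set, show that the predicted decrease tends to zero, and then deduce stationarity.
- Burke and Engle [5, Theorem 4.1 and Lemma 3.2] treat convex-composite problems. They bound the step length from below with Lipschitz constants, sum the decreases, and pass to the limit by epi-convergence.
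- For linear approximations, Yagishita [11, Theorem 3.1], extending Bertsekas [4, §2.2], separates two cases according to whether the step lengths approach zero. When they do, he applies the mean value theorem at the last rejected step.

The closest argument to ours is the one for multicriteria steepest descent due to Fliege and Svaiter [6]; see its Riemannian version in [3, Theorem 10]. It holds a trial step fixed while the iteration index tends to infinity, and we borrow that device. In [3] the device handles one of two cases and relies on a lemma that the search direction is continuous in the iterate. That lemma fails for the present method (Example 2.1). The plan of finding a fixed decrease near each nonstationary point goes back to Polak [10] and Zangwill [12]. A step length attached to the limit point also appears in the analysis of projection methods by Lapucci and Scuppa [8].

Our contribution is an arrangement of these ideas that removes the intermediate results. We take a limit of the iterate and its direction together, and choose one trial step for the limiting pair. In the convergence argument the objective is differentiated at that one point, and continuity does the rest. Termination of the line search at nonstationary points then follows from the theorem instead of preceding it. No outside result beyond elementary calculus is used.

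**1.2. Notation.**

| Symbol | Meaning |
|---|---|
| $G(x)$ | Objective; for extended least squares, $L_N(x,\widehat u_N(x))$ |
| $A(x,h)$ | Subproblem objective at the point $x$ |
| $\Delta(x,h)$ | Predicted change, $A(x,h)-A(x,0)$ |
| $f^{(1)}(x)$ | Derivative of $f$, written as a row vector |
| $\partial_h A$, $\partial_s V_j$ | Partial derivatives in $h$ and in the first argument of $V_j$ |
| $N_C(x)$ | Normal cone to $C$ at a point $x\in C$ |

## 2. Examples

Two examples explain how the algorithm is stated in Section 3. The proofs do not depend on them. In both, $N=1$, $X=T=U=\mathbf R$, $V_1\equiv1$, and $\widehat u_N\equiv0$.

**2.1. A singular subproblem.** Take $C=[-1,1]$, $y_1=-1$, and $S_1(x)=x^2$, so that

$$
G(x)=\tfrac12(1+x^2)^2,\qquad A(x,h)=\tfrac12(1+x^2+2xh)^2 .
$$

The subproblem is solved by $h=-1-x$ for small $x>0$ and by $h=1-x$ for small $x<0$. The search direction therefore jumps at the minimizer $x=0$.

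At $x=0$ itself every $h\in[-1,1]$ solves the subproblem. If $h=1$ is chosen, the line search asks for $G(\lambda)\le G(0)$, which fails for every $\lambda>0$. Backtracking can thus run forever at a stationary point. We assign the step length zero when this happens.

**2.2. An infeasible start.** Step 0 in [2] is printed with $x^0\in\mathbf R^n$, although the theorem containing it gives $G$ and $A$ the domains $C$ and $C\times\mathbf R^n$. We read it as $x^0\in C$, and this reading is necessary.

Take $C=[1,2]$, $y_1=0$, $S_1(x)=x$, $\mu=1/2$, and $\gamma=1/4$. At a point $x<1$ the direction is $h=1-x$, and a step $\lambda>0$ is accepted exactly when $\lambda\le\frac32-\frac1{1-x}$. From $x^0=1/2$ no step is accepted.

Even when every line search ends, the limit can be infeasible. Let $p_k=\prod_{i>k}(1-4^{-i})$, so that $4^{-k-1}\le1-p_k\le4^{-k}/3$. At $x^k=1-2/(3p_k)$ the accepted step is $4^{-k-1}$, and it leads to $x^{k+1}=1-2/(3p_{k+1})$. These iterates converge to $1/3\notin C$.

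## 3. Algorithm

A point $\widehat x\in C$ is *stationary* if $0\in\nabla G(\widehat x)+N_C(\widehat x)$. By the definition of the normal cone, this means

$$
G^{(1)}(\widehat x)(z-\widehat x)\ge0\quad\text{for all }z\in C .
$$

We first prove convergence for a general approximation $A$ and then specialize to extended least squares.

**THEOREM 3.1.** *Let $C$ be a nonempty compact convex subset of an open set $X\subseteq\mathbf R^n$, and let $G:X\to\mathbf R$ be differentiable. Let $A:C\times\mathbf R^n\to\mathbf R$ be such that $\Delta(x,h)=A(x,h)-A(x,0)$ is continuous and, for all $x\in C$ and $h\in\mathbf R^n$,*

$$
\partial_hA(x,0)=G^{(1)}(x),\qquad G^{(1)}(x)h\le\Delta(x,h). \tag{3.1}
$$

*Then every limit point of a sequence $\{x^k\}$ produced by the following algorithm is stationary.*

> *Step 0:* Fix $\gamma,\mu\in(0,1)$ and $x^0\in C$, and start with $k=0$.
>
> *Step 1:* Let $h^k$ be any minimizer of $A(x^k,\cdot)$ on $\{h:x^k+h\in C\}$.
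>
> *Step 2:* Let $\lambda^k$ be the first of the trial steps $\lambda=1,\gamma,\gamma^2,\dots$ that satisfies
> $$G(x^k+\lambda h^k)-G(x^k)\le\mu\lambda\,\Delta(x^k,h^k). \tag{3.2}$$
> If there is none, let $\lambda^k=0$.
>
> *Step 3:* Put $x^{k+1}=x^k+\lambda^kh^k$, increase $k$ by one, and return to Step 1.

*Proof.* Step 1 has a solution because $C$ is compact, and the iterates stay in $C$ because it is convex. Since $h=0$ is feasible in Step 1, we have $\Delta(x^k,h^k)\le0$. Hence $G(x^k)$ is nonincreasing. It is bounded below because $C$ is compact, so

$$
G(x^{k+1})-G(x^k)\to0 . \tag{3.3}
$$

Let $\widehat x$ be a limit point. The directions $h^k$ are bounded, so $(x^k,h^k)\to(\widehat x,\widehat h)$ along some subsequence.

Suppose that $G^{(1)}(\widehat x)(z-\widehat x)<0$ for some $z\in C$. By the equality in (3.1), we can move $z$ along the segment toward $\widehat x$ until $\Delta(\widehat x,z-\widehat x)<0$. Step 1 gives $\Delta(x^k,h^k)\le\Delta(x^k,z-x^k)$, and in the limit $\Delta(\widehat x,\widehat h)<0$. By the inequality in (3.1),

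$$
G^{(1)}(\widehat x)\widehat h\le\Delta(\widehat x,\widehat h)<\mu\,\Delta(\widehat x,\widehat h).
$$

The definition of the derivative now gives a trial step $t\in\{1,\gamma,\gamma^2,\dots\}$ with

$$
G(\widehat x+t\widehat h)-G(\widehat x)<\mu t\,\Delta(\widehat x,\widehat h).
$$

Keep $t$ fixed. The inequality is strict and both sides are continuous in $(\widehat x,\widehat h)$, so $t$ satisfies (3.2) for all large $k$ in the subsequence. For these $k$ we have $\lambda^k\ge t$, and therefore

$$
G(x^{k+1})-G(x^k)\le\mu t\,\Delta(x^k,h^k)\;\longrightarrow\;\mu t\,\Delta(\widehat x,\widehat h)<0 .
$$

This contradicts (3.3). $\square$

**THEOREM 3.2.** *Under Assumption 1.1, let $G(x)=L_N(x,\widehat u_N(x))$ and define*

$$
v_j(x)=V_j(S_j(x),\widehat u_N(x)),
$$

$$
w_j(x)=y_j-S_j(x)-\frac12\left[1-\frac{(y_j-S_j(x))^2}{v_j(x)}\right]\partial_sV_j(S_j(x),\widehat u_N(x)),
$$

$$
A(x,h)=\frac12\sum_{j=1}^N\frac{\bigl(w_j(x)-S_j^{(1)}(x)h\bigr)^2}{v_j(x)} .
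$$

*Run the algorithm of Theorem 3.1 with these $G$ and $A$ from any $x^0\in C$. Then every limit point $\widehat x$ of the iterates satisfies $0\in\nabla G(\widehat x)+N_C(\widehat x)$.*

*Remark.* This $A$ is the linear least-squares objective of [2, Theorem 3.2]. No rank condition is placed on the vectors $S_j^{(1)}(x)$.

*Proof.* The derivative of $\frac12\{\log V_j(s,u)+(y_j-s)^2/V_j(s,u)\}$ with respect to $s$ is

$$
-\frac1{V_j}\left\{y_j-s-\frac12\left[1-\frac{(y_j-s)^2}{V_j}\right]\partial_sV_j\right\},
$$

which equals $-w_j(x)/v_j(x)$ at $(s,u)=(S_j(x),\widehat u_N(x))$. Also $\partial_uL_N(x,\widehat u_N(x))=0$, since $\widehat u_N(x)$ is a minimizer over an open set. As in [2], the chain rule gives

$$
G^{(1)}(x)=-\sum_{j=1}^N\frac{w_j(x)}{v_j(x)}S_j^{(1)}(x).
$$

Expanding the squares in $A$, we obtain

$$
\Delta(x,h)=G^{(1)}(x)h+\frac12\sum_{j=1}^N\frac{\bigl(S_j^{(1)}(x)h\bigr)^2}{v_j(x)} .
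$$

The right side is continuous in $(x,h)$, and its last term is nonnegative and quadratic in $h$. Thus (3.1) holds and Theorem 3.1 applies. $\square$

*Remark 3.1.* Every infinite sequence generated from $x^0\in C$ by the loop in [2] is also generated by the algorithm above, so the convention $\lambda^k=0$ loses nothing. The convention also settles when that loop ends. If no trial step is accepted at $x^k$, we may choose the same direction at every later iteration. The sequence is then constant, and Theorem 3.1 shows that $x^k$ is stationary. Hence backtracking is finite at every nonstationary iterate.

*Remark 3.2.* Theorem 3.1 also contains [2, Theorem 3.1], the result that [2] takes from [1]. There $A$ is convex in $h$, the derivative $\partial_hA$ is continuous, and $\partial_hA(x,0)=G^{(1)}(x)$. Convexity gives the inequality in (3.1), and $\Delta(x,h)=\int_0^1\partial_hA(x,\tau h)h\,d\tau$ is continuous.

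## 4. Conclusion

The convergence theorem of Bell and Schumitzky rests on two observations. The subproblem objective is, up to a constant, the linearization of $G$ plus a sum of squares. A trial step that passes the line search test strictly at a limiting point and direction also passes it nearby. Like the original theorem, the result concerns limit points and asserts neither a rate nor convergence of the whole sequence. Its hypotheses do not involve the form of the likelihood beyond (3.1), so Theorem 3.1 can be used for other schemes that eliminate nuisance parameters, such as those in [7], whenever their approximations are continuous and satisfy (3.1) on a compact convex set.
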